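# Disturbance Observers Without Dynamic Extension: An Exact Existence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear disturbance observers with one state per disturbance channel are usually obtained by solving a partial differential equation or by finding an output with a uniformly well-defined disturbance relative degree. This note determines when such an output exists. For a smooth control-affine system and a compact operating region, it exists if and only if the disturbance input matrix has full column rank on the region and no orbit of its columns is contained in the region. The same condition characterizes the existence of immersion and invariance observers that have no dynamic extension and whose frozen error dynamics are Hurwitz at the zero estimate. If the columns are independent and satisfy the Lie algebra rank condition everywhere, the output exists on the whole state space. With two or more channels, this is the generic full-rank case. The output yields an observer with a prescribed convergence rate for disturbances with bounded size and derivative, and a safety filter when those bounds are known. The existence proof uses convex integration and gives no bound on the observer gain.

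## I. Introduction

A Disturbance Observer (DOB) lets a controller compensate for a disturbance instead of guarding against its worst case [2], [3]. For this reason, DOBs have been combined with Control Barrier Functions (CBFs) [4] to make safety filters less conservative [1], [5], [6].

When the disturbance input matrix depends on the state, the DOB gain must be a Jacobian and must also stabilize the estimation error. The systematic design in [2] starts from an output whose disturbance relative degree is well defined at every state. Wang and Xu [1] point out that such an output is hard to select and may not exist. They avoid it with the Immersion and Invariance (I&I) technique of dynamic scaling [8], [9]. For a plant with $n$ states, their observer has $2n+1$ states and places integrators on the inputs, however few disturbances there are. This leaves open which systems satisfy the assumption that they avoid.

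With $l$ disturbance channels, the question is whether some map into $\mathbb R^l$ has a differential that is invertible on a given distribution of rank $l$. In geometry, such maps are called partial immersions in the critical dimension, and they have been constructed for particular distributions [11], [12]. The case $l=1$ on compact sets is classical [10, Sec. 6.4]. Maps into $\mathbb R^{l+1}$ are provided by convex integration, which does not apply in the critical dimension [13], [14]. Gromov's method for open manifolds does reach that dimension, but it needs many isotopies that preserve the distribution. These exist for contact structures [14] and for foliations, which Bertelson [15] treated under a Morse-type hypothesis. A general distribution has none. The results of [16] on bracket-generating distributions concern the different problem in which the distribution lies in the target. We know of no earlier existence theorem for general nonintegrable distributions in the critical dimension.

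This note makes three contributions for smooth systems.

1. On a compact region, the required output exists if and only if the disturbance input matrix has full column rank there and none of its orbits is trapped there (Theorem 1).
2. If the matrix has full column rank and satisfies the Lie algebra rank condition everywhere, the output exists globally (Theorem 2). Thus, among full-rank systems with $l\ge2$, the relative degree assumption holds generically.
3. Every such output gives a DOB with exactly $l$ states, without a state filter, dynamic scaling or input integrators (Theorem 3). The observer contains an integrating factor, and Example 2 shows that the classical additive form is not enough.

Section II formulates the problems. Section III proves the existence theorems, and Section IV constructs the observer and the safe controller. Section V gives examples, and Section VI concludes.

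***Notation.*** Smooth means $C^\infty$. The Jacobian of $q$ is $q'$, and $L_pq=q'p$. Norms are Euclidean or induced. "Near $C$" means on some neighborhood of $C$. A cutoff is a smooth function with values in $[0,1]$. The distance between two subspaces is the norm of the difference of their orthogonal projections.

## II. Background and Problem Statement

### A. Background

Consider the system

$$\dot x=f(x)+g(x)u+p(x)w(t),\tag{1}$$

where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ is the input, $w\in\mathbb R^l$ is the disturbance, and $f$, $g$ and $p=[p_1\cdots p_l]$ are smooth.

Let $\Omega\subset\mathbb R^n$ be open. Let $T:\Omega\times\mathbb R^l\to\mathbb R^l$ be smooth, with each $T(x,\cdot)$ a diffeomorphism onto an open set. Following [7], define the estimate $\hat w$ and the observer state $\xi\in\mathbb R^l$ by

$$\xi=T(x,\hat w),\qquad \dot\xi=T_x(x,\hat w)\,\big(f+gu+p\hat w\big).\tag{2}$$

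The second equation is forced by the I&I requirement that $\hat w=w$ be invariant for constant $w$. Differentiating the first equation shows that $e=w-\hat w$ satisfies

$$\dot e=-\Lambda(x,\hat w)e+\dot w,\qquad \Lambda=-T_{\hat w}^{-1}T_x\,p.\tag{3}$$

We call (2) an *extension-free observer* on $\Omega$ if $-\Lambda(x,0)$ is Hurwitz for every $x\in\Omega$. The classical DOB of [2] is the additive case $T=\hat w-q(x)$, for which $\Lambda=L_pq$.

A smooth output $\phi:\Omega\to\mathbb R^l$ has a *uniform disturbance relative degree* $(\nu_1,\dots,\nu_l)$ if $L_pL_f^k\phi_i\equiv0$ for $k<\nu_i-1$, and the matrix with rows $L_pL_f^{\nu_i-1}\phi_i$ is invertible throughout $\Omega$ [17]. We call a smooth map $q:\Omega\to\mathbb R^l$ a *regular output* if $L_pq$ is invertible throughout $\Omega$. Equivalently, $q'$ is a left inverse of $p$ multiplied by an invertible matrix function, which plays the role of an integrating factor.

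A *path* is a finite concatenation of integral arcs of the fields $\pm p_j$. The *orbit* of $x$ is the set of points joined to $x$ by a path. Orbits *in* an open set are defined using only paths in that set. The *Lie algebra rank condition* holds if the $p_j$ and their iterated brackets span $\mathbb R^n$ at every point.

### B. Problem Statement

**Assumption 1.** The disturbance is Lipschitz, with $\|w\|\le\omega_0$ and $\|\dot w\|\le\omega_1$ almost everywhere.

**Problem 1.** Determine when (1) has an output with a uniform disturbance relative degree, and when it has an extension-free observer.

**Problem 2.** When these exist and Assumption 1 holds, design an observer (2) whose error bound holds for every input, and use it to keep a constraint $h(x)\ge0$ satisfied.

## III. Existence of Regular Outputs

**Theorem 1.** *Let $K\subset\mathbb R^n$ be compact. The following statements are equivalent.*

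1. *The matrix $p$ has rank $l$ on $K$, and no orbit is contained in $K$.*
2. *There is a regular output near $K$.*
3. *There is an output with a uniform disturbance relative degree near $K$.*
4. *There is an extension-free observer near $K$.*

*When they hold, the regular output can be chosen polynomial.*

**Theorem 2.** *Let $p$ have rank $l$ on $\mathbb R^n$. Suppose that there are compact sets $\emptyset=B_0\subset B_1\subset\cdots$, whose interiors cover $\mathbb R^n$, such that for every $k\ge0$ all orbits in $\mathbb R^n\setminus B_k$ are unbounded. Then there is a regular output on $\mathbb R^n$. In particular, there is one if $p$ has rank $l$ everywhere and satisfies the Lie algebra rank condition.*

The proof first builds an output that jumps across some slits. It then composes this output with a map whose image avoids the slits. Removing defects by pushing them out of the domain is the classical idea for open manifolds [13], [14]. The new ingredient is Lemma 1, which does the pushing while almost preserving an arbitrary distribution.

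In Sections III-A and III-B, $\Omega$ is an open set on which $p$ has rank $l$, and $D_x=\operatorname{im}p(x)$.

### A. Deformations That Almost Preserve the Distribution

An *adapted cube* is a set $Q=[-1,1]^n$ in coordinates $(s,y_1,\dots,y_{l-1},z)$, defined near $Q$, such that $\partial_s\in D$ and $(ds,dy_1,\dots,dy_{l-1})$ is injective on $D$. Its *top face* is $\{s=1\}$. For $0<a<1$, put

$$Q_a=[-a,1]\times[-a,a]^{n-1}.$$

This set reaches the top face and no other face. Distances in $Q$ are measured in these coordinates.

An *$\epsilon$-deformation* is a smooth family $\Phi_t:Q\to Q$, $t\in[0,1]$, with $\Phi_0=\mathrm{id}$, such that each $\Phi_t'(x)$ is injective on $D_x$ and $P=\Phi_t'(x)D_x$ satisfies

$$\operatorname{dist}\big(P,D_{\Phi_t(x)}\big)<\epsilon,\qquad \operatorname{dist}\big(\partial_t\Phi_t(x),P\big)<\epsilon.\tag{4}$$

It is *supported in* $A$ if every $\Phi_t$ maps $A$ into $A$ and is the identity outside $A$. The maps need not be injective or surjective.

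We will run two such families in succession, with a smooth change of time. This multiplies the second quantity in (4) by at most $3$, which is harmless because $\epsilon$ is arbitrary.

**Lemma 1.** *Let $Q$ be an adapted cube, $0<a<b<1$ and $\epsilon>0$.*

*(a) There is an $\epsilon$-deformation supported in $Q_b$ such that $\Phi_1(Q)$ misses $Q_a$.*

*(b) Let $l\ge2$, $|c|\le a$ and $\sigma_0>0$. There is an $\epsilon$-deformation supported in $Q_b\cap\{|y_1-c|\le\sigma_0\}$ such that $\Phi_1(Q)$ misses the slit $Q_a\cap\{y_1=c\}$.*

*Proof.* We use induction on the rank $l$, for all $n$ at once.

*Step 1: part (a) for $l=1$.* Choose a smooth map $\beta:[-1,1]\to[-1,-a)$ with $\beta'>0$ and $\beta(s)=s$ for $s\le-b$. Choose a cutoff $\chi(z)$ equal to $1$ on $[-a,a]^{n-1}$ and to $0$ outside $[-b,b]^{n-1}$. Then

$$\Phi_t(s,z)=\big(s+t\chi(z)(\beta(s)-s),\,z\big)$$

has the required properties, and both distances in (4) are zero.

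*Step 2: slab coordinates.* Let $l\ge2$ and $E=D\cap\ker dy_1$. Each slice $Q^c=Q\cap\{y_1=c\}$ is an adapted cube for $E$, which has rank $l-1$. Let $V$ be the section of $D$ with $dy_1(V)=1$, $ds(V)=0$ and $dy_j(V)=0$ for $j\ge2$. Near the slice, use the coordinates

$$(r,\eta)\mapsto\exp(\eta V)(r),\qquad r\in Q^c,\quad|\eta|\le\sigma.$$

This flow gives $y_1=c+\eta$, preserves $s$ and the other $y_j$, and moves $z$ by $O(\sigma)$. Hence, if $a'<a''<1$ and $|c|<a''$, then for small $\sigma$,

$$Q^c_{a'}\times[-\sigma,\sigma]\subset Q_{a''},\qquad Q_{a'}\cap\{|y_1-c|\le\sigma\}\subset Q^c_{a''}\times[-\sigma,\sigma].\tag{5}$$

In slab coordinates,

$$D_{(r,\eta)}=E^\eta_r\oplus\mathbb R\partial_\eta,$$

where $E_r^\eta\subset\mathbb R^{n-1}$ depends smoothly on $(r,\eta)$, and $E^0$ is the distribution of the slice. The change of coordinates alters the distances in (4) by a bounded factor.

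*Step 3: part (a) in rank $l-1$ implies part (b) in rank $l$.* Fix $a<a_1<a_2<b$. Fix a cutoff $\kappa(r)$ equal to $1$ near $Q^c_{a_1}$ and to $0$ outside $Q^c_{a_2}$. Fix also a cutoff $\chi$ supported in $(-1,1)$ with $\chi(0)=1$.

Let $\sigma\le\sigma_0$ be small. By induction, the slice has a $\sigma^2$-deformation $\Gamma_t$, supported in $Q^c_{a_1}$, such that $\Gamma_1(Q^c)$ misses $Q_a^c$. The conditions (4) are open. We can therefore choose $0<\rho<\sigma/2$ so that, for all $t$, all $r$ and all $|\eta|\le\rho$, the map $\Gamma_t'(r)$ is injective on $E_r^\eta$, and its image $F=\Gamma_t'(r)E^\eta_r$ satisfies

$$\operatorname{dist}\big(F,E^0_{\Gamma_t(r)}\big)<\sigma^2,\qquad \operatorname{dist}\big(\partial_t\Gamma_t(r),F\big)<\sigma^2.\tag{6}$$

Let $Y$ be an increasing diffeomorphism of $[-\sigma,\sigma]$ that is the identity near the endpoints and satisfies $Y(\eta)=\sigma\eta/(2\rho)$ for $|\eta|\le\rho$. The constants in the $O(\sigma)$ terms below do not depend on $\Gamma$, $\rho$ or $Y$.

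The first stage stretches the thin layer $|\eta|\le\rho$:

$$(r,\eta)\mapsto\big(r,\ \eta+t\kappa(r)(Y(\eta)-\eta)\big).\tag{7}$$

Its differential maps $D$ onto $E_r^\eta\oplus\mathbb R\partial_\eta$. This plane contains the velocity and is within $O(\sigma)$ of $D$ at the image point.

The second stage starts from the final map of (7). It changes that map only on $Q^c_{a_1}\times[-\rho,\rho]$, where it is given by

$$(r,\eta)\mapsto\Big(\Gamma_{t\chi(\eta/\rho)}(r),\ \frac{\sigma\eta}{2\rho}\Big).\tag{8}$$

The image of $D$ under (8) is spanned by $F\times\{0\}$ and the vector

$$\Big(\frac{2t}{\sigma}\,\chi'(\eta/\rho)\,\partial_t\Gamma,\ 1\Big),$$

where $F$ and $\partial_t\Gamma$ are evaluated at time $t\chi(\eta/\rho)$. By (6), this vector equals $(O(\sigma),1)$ modulo $F\times\{0\}$. So the image has dimension $l$ and is within $O(\sigma)$ of $D$ at the image point. The velocity $(\chi\,\partial_t\Gamma,0)$ is within $\sigma^2$ of that image, again by (6).

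Extend both stages by the identity. For small $\sigma$, they form an $\epsilon$-deformation, and (5) gives the required support. Only points with $\eta=0$ are mapped into the slice. At the final time they are mapped by $\Gamma_1$, so they miss the slit.

*Step 4: part (a) in rank $l$.* Fix $a<a_1<a_2<a_3<b$. For each $c\in[-a,a]$, induction gives a deformation $\Gamma_t^c$ of $Q^c$, with arbitrarily small tolerance and support in $Q^c_{a_2}$, such that $\Gamma_1^c(Q^c)$ misses $Q^c_{a_1}$. Define

$$\Theta^c_t(r,\eta)=(\Gamma^c_t(r),\eta).$$

On a sufficiently thin slab around $y_1=c$, this family satisfies (4) and preserves $y_1$. By (5), it is supported in $Q_{a_3}$, and its final image misses $Q_a$.

By compactness, there are $-a=c_0<\dots<c_N=a$ such that each layer $c_{j-1}\le y_1\le c_j$ lies in one of these slabs. Define $\Theta_t$ on each layer by the corresponding $\Theta_t^c$, and by the identity for $|y_1|>a$. This family is well defined and smooth outside the union of slits

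$$S=\bigcup_{j=0}^N\big(Q_{a_3}\cap\{y_1=c_j\}\big),$$

and $\Theta_1(Q\setminus S)$ misses $Q_a$.

The family $\Theta_t$ consists of finitely many smooth families on compact sets. Hence there is $\epsilon'\in(0,\epsilon)$ such that its injectivity and the inequalities (4) persist when the source plane $D_x$ is replaced by any $l$-plane within $\epsilon'$ of $D_x$.

Apply part (b), with $a_3$ in place of $a$, to the slits of $S$ in disjoint slabs. This gives an $\epsilon'$-deformation $\Psi_t$, supported in $Q_b$, such that $\Psi_1(Q)$ misses $S$. The family $\Psi_t$ followed by $\Theta_t\circ\Psi_1$ is smooth and proves (a). $\square$

### B. Making a Gain Exact

A *gain* is a smooth map $G:\Omega\to\mathbb R^{l\times n}$ such that each $G(x)$ is injective on $D_x$. For example, $p^\top$ is a gain. A *pair* $(G,q)$ consists of a gain and a smooth map $q:\Omega\to\mathbb R^l$. It is *exact* on a set if $G=q'$ there.

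We use Gromov's convex integration theorem [13, Sec. 2.4], [14, Ch. 18], stated also in [20, Thm. 6]. Let $\mathcal R$ be an open set of 1-jets of maps from a manifold to $\mathbb R^l$. Fix a point, a value, and the restriction of the derivative to a hyperplane, and consider the values of the derivative on a transverse vector that $\mathcal R$ allows. The set $\mathcal R$ is *ample* if every connected component of every such set has convex hull $\mathbb R^l$.

*If $\mathcal R$ is open and ample, then every section of $\mathcal R$ that is the 1-jet of a map near a closed set $C$ is homotopic to the 1-jet of a map, through sections of $\mathcal R$ that are fixed near $C$.*

**Lemma 2.** *Let $(G,q)$ be exact near a compact set $C\subset\Omega$. Let $Q\subset\Omega$ be an adapted cube whose top face misses $C$, and let $A\subset\operatorname{int}Q$ be compact. Then the pair can be changed, within any given neighborhood of $Q$, to one that is exact near $C\cup A$.*

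*Proof.* Put $Z=(C\cup A)\cap Q$, and choose $\tau<1$ with $Z\subset\{s<\tau\}$. It suffices to find a pair $(\bar G,\bar q)$, equal to $(G,q)$ outside $Q$, with the following property:

$(*)$ For each $x\in Z$, every matrix on the segment from $\bar G(x)$ to $\bar q'(x)$ is injective on $D_x$.

Indeed, $(*)$ then holds near $Z$. Take a cutoff $\theta$ that equals $1$ near $Z$ and is supported sufficiently close to $Z$. Then $(\theta\bar q'+(1-\theta)\bar G,\bar q)$ is a pair that is exact near $Z$. It is also exact near $C\setminus Q$, where $\bar G=\bar q'$ already holds.

Suppose first that $l=1$. Then $G\partial_s$ has constant sign on $Q$, say positive. Take $\bar G=G$ and $\bar q=q+\lambda\chi(z)\beta(s)$. Here $\chi\ge0$, the product $\chi\beta$ is compactly supported in $\operatorname{int}Q$, $\beta'\ge0$ for $s\le\tau$, and $\chi\beta'>0$ on $A$. For large $\lambda$, we have $\partial_s\bar q>0$ on $Z$, which gives $(*)$.

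Now let $l\ge2$, and define $E$ and $V$ as in Lemma 1.

*Step 1: exactness along $E$.* On a small neighborhood of $Q$, consider the open relation "the derivative is injective on $E$." For a hyperplane containing $E$, the allowed set is empty or all of $\mathbb R^l$. For any other hyperplane, choose the transverse vector in $E$. The allowed set is then empty or the complement of a subspace of dimension $l-2$. Hence the relation is ample.

Gromov's theorem gives a smooth homotopy $(G_t,q_t)$, starting at $(G,q)$ and fixed near $C$, such that each $G_t$ is injective on $E$ and $G_1=q_1'$. Let $n_t$ be the unit normal to the hyperplane $G_tE\subset\mathbb R^l$, chosen continuously in $t$ with $n_0^\top GV>0$. Add a vector multiple of $dy_1$ to $G_t$ so that its value on $V$ becomes

$$GV+\big(n_0^\top GV-n_t^\top GV\big)n_t .$$

This vector has a positive component along $n_t$, so the modified $G_t$ is a gain. It still equals $G$ at $t=0$ and near $C$. Replace $t$ by a compactly supported cutoff that equals $1$ near $Q$. After this change of the pair, we may assume that

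$$G=q'+\zeta\,dy_1\ \text{ on }Q,\qquad \zeta=0\ \text{ near }C,\tag{9}$$

for a smooth map $\zeta:Q\to\mathbb R^l$.

*Step 2: an output with jumps.* By compactness, there is $\epsilon>0$ such that, for all $x\in Q$, any matrix within $\epsilon$ of $G(x)$ is injective on any $l$-plane within $\epsilon$ of $D_x$.

Choose $0<a<b<1$ and a cutoff $\chi$ equal to $1$ near $A$ and to $0$ outside $Q_a$. Let $\psi$ be smooth and $1$-periodic, with $\psi'=1$ on $[-\frac14,\frac14]$. For a large integer $N$, set

$$q^\sharp=q+\frac{\zeta}{N}\Big[\chi\cdot\big(Ny_1-\lfloor Ny_1\rfloor\big)+(1-\chi)\,\psi(Ny_1)\Big].\tag{10}$$

This map is smooth outside the slits $S=Q_a\cap\{Ny_1\in\mathbb Z\}$, and it equals $q$ near $C$. Outside $S$,

$$(q^\sharp)'=q'+\big[\chi+(1-\chi)\psi'(Ny_1)\big]\zeta\,dy_1+O(1/N).$$

Let $\Sigma=\{x\in Q:\operatorname{dist}(Ny_1,\mathbb Z)\le\frac14\}$, which is a union of disjoint slabs. The bracket equals $1$ on $A\cup\Sigma$, and $\zeta=0$ on $C$. By (9), we can therefore fix $N$ so that

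$$\|(q^\sharp)'-G\|<\epsilon\quad\text{on }(Z\cup\Sigma)\setminus S.\tag{11}$$

*Step 3: avoiding the jumps.* Apply Lemma 1(b) to each slit, with $\sigma_0=1/(4N)$. This gives an $\epsilon$-deformation $\Phi_t$, supported in $Q_b\cap\Sigma$, such that $\Phi_1(Q)$ misses $S$. Thus $q^\sharp\circ\Phi_1$ is smooth on $Q$.

Let $\vartheta$ be a cutoff with compact support in $\operatorname{int}Q$ that equals $1$ near $Q_b\cap\{s\le\tau\}$. Define

$$\bar q=q+\vartheta\,(q^\sharp\circ\Phi_1-q),\qquad \bar G(x)=G(\Phi_t(x))\,\Phi_t'(x)\big|_{t=\vartheta(x)}.$$

By the choice of $\epsilon$, $\bar G$ is a gain. The pair $(\bar G,\bar q)$ equals $(G,q)$ near $\partial Q$, so it extends smoothly to $\Omega$.

If $x\in Z\setminus Q_b$, then $x\in C$, and near $x$ we have $\bar q=q$ and $\bar G=G=q'$. If $x\in Z\cap Q_b$, put $x^*=\Phi_1(x)$. Then

$$\bar q'(x)=(q^\sharp)'(x^*)\,\Phi_1'(x),\qquad\bar G(x)=G(x^*)\,\Phi_1'(x).$$

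Either $x^*=x$ or $x^*\in\Sigma$, so (11) holds at $x^*$. Moreover, $\Phi_1'(x)$ maps $D_x$ injectively onto a plane within $\epsilon$ of $D_{x^*}$. The choice of $\epsilon$ now gives $(*)$. $\square$

Lemma 2 requires the top face to be free. The next lemma passes that requirement along a path until it leaves the region of interest.

**Lemma 3.** *Let $K\subset\Omega$ be compact and let $\Omega_0\subset\Omega$ be open. Suppose that a pair is exact near $K\setminus\Omega_0$, and that every point of $K\cap\Omega_0$ is joined to a point outside $K$ by a path in $\Omega_0$. Then the pair can be changed within $\Omega_0$ to one that is exact near $K$.*

*Proof.* Call an open set $U\subset\Omega_0$ *fillable* if the following holds for all compact sets $C\subset K$ and $A\subset K\cap U$: every pair that is exact near $C$ can be changed within $\Omega_0$ to one that is exact near $C\cup A$. The set $\Omega_0\setminus K$ is trivially fillable.

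We claim that if an adapted cube $Q\subset\Omega_0$ has its top face in a fillable set $U$, then $\operatorname{int}Q$ is fillable. Choose an open neighborhood $U_1$ of the top face whose closure is a compact subset of $U$. Given $C$ and $A$, apply Lemma 2 with $C\setminus U_1$ in place of $C$. This makes the pair exact near $(C\setminus U_1)\cup A$. Since $U$ is fillable, we can then add $K\cap\overline{U_1}$. The result is exact near $C\cup A$, as claimed.

By the flow-box theorem, every point has a chart in which a given field $\pm p_j$ equals $\partial_s$. After a linear change of the other coordinates, $(ds,dy_1,\dots,dy_{l-1})$ is injective on $D$ near that point. Hence every path is a finite concatenation of arcs that lie in such charts.

Consider one such arc, from $x$ to $x'$. By rescaling the chart, we obtain an adapted cube in $\Omega_0$ that has $x$ in its interior and its top face in any prescribed neighborhood of $x'$. So if $x'$ has a fillable neighborhood, then so does $x$. Working backward along paths, we conclude that every point of $K\cap\Omega_0$ has a fillable neighborhood.

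Finally, write $K=C\cup A_1\cup\dots\cup A_k$ with all sets compact, where the given pair is exact near $C$ and each $A_i$ lies in a fillable set. Add the sets $A_i$ one at a time. $\square$

### C. Proofs of the Existence Theorems

*Proof of Theorem 1.*

(1)⇒(2). Take $\Omega_0=\Omega=\{x:\operatorname{rank}p(x)=l\}$ and the pair $(p^\top,0)$. Every point of $K$ starts a path that leaves $K$. Stopping at a point outside $K$ shortly after the first exit time keeps the path in $\Omega$. Lemma 3 gives a pair that is exact near $K$, and its map $q$ is a regular output near $K$. So is any polynomial that is sufficiently $C^1$-close to $q$ on $K$.

(2)⇒(1). The rank condition is immediate. Suppose that an orbit lies in $K$. Its closure is compact and invariant under the local flows of all the $p_j$. At a maximum point of $q_1$ on this closure, $L_{p_j}q_1=0$ for every $j$. Thus $L_pq$ has a zero row, which is a contradiction.

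(2)⇔(3). A regular output has relative degree $(1,\dots,1)$. Conversely, the functions $q_i=L_f^{\nu_i-1}\phi_i$ form a regular output.

(4)⇒(2). For $q=T(\cdot,0)$, (3) gives $L_pq=-T_{\hat w}(x,0)\Lambda(x,0)$, which is invertible.

(2)⇒(4). This is part of Theorem 3 below. $\square$

*Proof of Theorem 2.* Take $\Omega=\mathbb R^n$ and start from $(p^\top,0)$. Given a pair that is exact near $B_k$, apply Lemma 3 with $K=B_{k+1}$ and $\Omega_0=\mathbb R^n\setminus B_k$. Its path hypothesis holds because the orbits in $\Omega_0$ are unbounded. The new pair is exact near $B_{k+1}$ and unchanged on $B_k$. The sequence of pairs is therefore eventually constant near every point, and its limit is exact on $\mathbb R^n$.

Under the Lie algebra rank condition, let $B_k$ be the closed ball of radius $k$ for $k\ge1$. By the Chow–Rashevskii theorem [18], the orbits in an open set are its connected components. All components of $\mathbb R^n\setminus B_k$ are unbounded. $\square$

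**Remark 1.** The Lie algebra rank condition is generic for pairs of smooth vector fields in the Whitney topology [19], and full column rank is an open condition. Hence, for $2\le l\le n$, a generic full-rank $p$ has a global regular output. On $\mathbb R^n$, unboundedness of all orbits is necessary by Theorem 1. We do not claim that the stronger hypothesis of Theorem 2 is necessary.

**Remark 2.** Both theorems apply equally to $g$. In particular, if $g$ has full column rank everywhere and satisfies the Lie algebra rank condition, then there is a global output $y=q(x)\in\mathbb R^m$ with $L_gq$ invertible. For $w=0$, the feedback $u=(L_gq)^{-1}(v-L_fq)$ gives $\dot y=v$ on the whole state space. Nothing is asserted about the zero dynamics.

## IV. Observer Design and Safe Controller

Let $q$ be a regular output on an open set $\Omega$, put $M=L_pq$, and fix $\gamma>0$. Choose a smooth function $\mu:\Omega\to(0,\infty)$ such that

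$$\mu\le\frac1{2\gamma},\qquad\sum_{j=1}^l\big\|M^{-1}L_{p_j}(\mu M)\big\|\le\frac12 .\tag{12}$$

Such a function exists. Take $\mu=\sum_i\epsilon_i\chi_i$, where $\{\chi_i\}$ is a locally finite partition of unity with compact supports. Choose $\epsilon_i>0$ so that the $i$-th term satisfies both bounds with an extra factor $2^{-i}$. On a compact region, a small constant $\mu$ suffices.

Define

$$T(x,\hat w)=\mu(x)M(x)\operatorname{sat}(\hat w)-q(x),\qquad\operatorname{sat}(\hat w)=\frac{\hat w}{\sqrt{1+\|\hat w\|^2}}.\tag{13}$$

The estimate is then $\hat w=\operatorname{sat}^{-1}\big((\mu M)^{-1}(\xi+q(x))\big)$, which is defined when the argument has norm less than $1$. This barrier construction is borrowed from funnel control [21]. The proof below uses a Bregman divergence as a Lyapunov function, as in [22].

**Theorem 3.** *Equations (2) and (13) define an extension-free observer on $\Omega$. Suppose that Assumption 1 holds and $\xi(0)=-q(x(0))$. For every locally bounded measurable input, the observer is defined as long as $x(t)$ exists and remains in $\Omega$, and*

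$$\|w(t)-\hat w(t)\|\le\varrho(t):=(1+9\omega_0^2)^{3/4}\Big(\omega_0e^{-\gamma t/2}+\frac{\omega_1}{\gamma}\Big).\tag{14}$$

*The observer does not use $\omega_0$, $\omega_1$ or $\dot u$.*

*Proof.* Substituting (13) into (3) gives

$$\frac{d}{dt}\operatorname{sat}(\hat w)=\frac1\mu(I-R)\,e,\tag{15}$$

where the $j$-th column of $R$ is $M^{-1}L_{p_j}(\mu M)\operatorname{sat}(\hat w)$. By (12), $\|R\|\le\frac12$. At $\hat w=0$ we have $R=0$ and $\Lambda=\mu^{-1}I$, which proves the first claim.

The initialization gives $\hat w(0)=0$. Moreover,

$$\hat w^\top(I-R)(w-\hat w)\le-\tfrac12\|\hat w\|^2+\tfrac32\omega_0\|\hat w\|.$$

By (15), $\|\operatorname{sat}(\hat w)\|$ decreases whenever $\|\hat w\|>3\omega_0$. Hence $\|\hat w\|\le3\omega_0$, and the observer stays in its domain.

Let $\varphi(w)=\sqrt{1+\|w\|^2}$, whose gradient is $\operatorname{sat}(w)$. Define

$$W=\varphi(w)-\varphi(\hat w)-\operatorname{sat}(\hat w)^\top e .$$

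On the ball of radius $3\omega_0$, the Hessian of $\varphi$ lies between $(1+9\omega_0^2)^{-3/2}I$ and $I$. Therefore

$$\tfrac12(1+9\omega_0^2)^{-3/2}\|e\|^2\le W\le\tfrac12\|e\|^2 .$$

Using (12) and (15), we obtain almost everywhere

$$\begin{aligned}\dot W&=\big(\operatorname{sat}(w)-\operatorname{sat}(\hat w)\big)^\top\dot w-\mu^{-1}e^\top(I-R)e\\&\le\omega_1\|e\|-\gamma\|e\|^2\le-\gamma W+\frac{\omega_1^2}{2\gamma}.\end{aligned}$$

Thus $W\le\frac12\omega_0^2e^{-\gamma t}+\omega_1^2/(2\gamma^2)$, which implies (14). $\square$

**Remark 3.** The estimate converges exponentially for constant disturbances, and the bound (14) does not depend on the motion of the plant. For the total disturbance $pw$ considered in [1], the error is at most $\|p(x)\|\varrho(t)$. The observer of [1] remains applicable when $p$ loses rank. In that case, Theorem 1 shows that no extension-free observer exists.

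Since (14) holds for every input, the observer can be inserted directly into the usual robust CBF constraint [5], [6], [23]. Let $h$ be smooth, and suppose that $L_gL_f^kh\equiv0$ and $L_pL_f^kh\equiv0$ for $0\le k\le\iota-2$, where $\iota\ge1$. This covers the case of equal input and disturbance relative degrees treated in [1]. For $\lambda>0$, set $h_0=h$ and $h_i=L_fh_{i-1}+\lambda h_{i-1}$.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\omega_0$ and $\omega_1$ are known and that $h_i(x(0))\ge0$ for $0\le i\le\iota-1$. If the input satisfies*

$$L_fh_{\iota-1}+L_gh_{\iota-1}\,u+L_ph_{\iota-1}\,\hat w-\|L_ph_{\iota-1}\|\,\varrho(t)+\lambda h_{\iota-1}\ge0,\tag{16}$$

*then $h(x(t))\ge0$ as long as $x(t)$ exists and remains in $\Omega$.*

*Proof.* By (14) and (16), $\dot h_{\iota-1}\ge-\lambda h_{\iota-1}$, so $h_{\iota-1}\ge0$. For $1\le i\le\iota-1$, we have $\dot h_{i-1}=-\lambda h_{i-1}+h_i$. Descending induction gives $h_0\ge0$. $\square$

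Constraint (16) is affine in $u$, so it can be imposed in a quadratic program. It is feasible wherever $L_gh_{\iota-1}\ne0$.

## V. Examples

**Example 1 (one channel).** On $\mathbb R^3$, let

$$p=(-x_2,\ x_1,\ 1-x_1^2-x_2^2)^\top .$$

This field never vanishes, but the circle $x_1^2+x_2^2=1$, $x_3=0$ is an orbit. By Theorem 1, no region containing this circle has an output with a uniform disturbance relative degree or an extension-free observer. This holds for all $f$ and $g$.

**Example 2 (the additive form is not enough).** Add one state and one channel. On $\mathbb R^4$, let

$$p_1=(-x_2,\ x_1,\ 1-x_1^2-x_2^2,\ 0)^\top,\qquad p_2=(0,0,0,1)^\top .$$

From any point, one of the fields $\pm p_2$ leads to infinity with increasing $\|x\|$. Theorem 2 therefore applies with balls $B_k$, and Theorem 3 gives an observer with two states on all of $\mathbb R^4$.

However, no classical DOB exists on $\mathbb R^4$. Suppose that $-L_pq$ were Hurwitz everywhere. The planar map

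$$(\theta,s)\mapsto-q(\cos\theta,\sin\theta,0,s)$$

has Jacobian $-L_pq$. A $C^1$ map of $\mathbb R^2$ whose Jacobian is everywhere Hurwitz is injective [24]. This map is periodic in $\theta$, which is a contradiction.

**Example 3 (a nonintegrable distribution).** On $\mathbb R^3$, put $r^2=x_1^2+x_2^2$, and let $p_1,p_2$ be any smooth frame of the kernel of

$$\alpha=\cos r\,dx_3+\frac{\sin r}{r}\,(x_1dx_2-x_2dx_1).$$

The normal to this plane field takes every direction, so no linear output is globally regular. On the other hand,

$$\alpha\wedge d\alpha=\Big(1+\frac{\sin r\cos r}{r}\Big)\,dx_1\wedge dx_2\wedge dx_3$$

never vanishes, so the Lie algebra rank condition holds. Theorems 2 and 3 give a global regular output and an observer with two states.

## VI. Conclusion

For smooth systems on compact regions, loss of rank and trapped orbits are the only obstructions to an output with a uniform disturbance relative degree, and to an extension-free observer. Under full rank and the Lie algebra rank condition, both exist globally. The construction gives no quantitative bound on the derivatives of the output, and measurement noise was not considered. Such bounds, and an exact criterion on the whole of $\mathbb R^n$, remain to be found.
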